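# A Note on Sharp Conditions on $|\beta_k|$ in the Nonlinear Conjugate Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the conjugate gradient method with an arbitrary scalar $\beta_k$, descent directions and Wolfe line searches, applied to functions that are bounded below. For a Lipschitz or Hölder continuous gradient, the least gradient norm in $N$ steps is bounded explicitly in terms of $|\beta_2|,\dots,|\beta_N|$. For all values of these numbers, and suitable signs, the bound is attained up to a constant factor. We also find the weakest condition on $|\beta_k|$ under which the whole gradient sequence tends to zero, and the weakest under which a subsequence does so when the gradient is only uniformly continuous. For strong Wolfe line searches, a convergence condition is given for each concave modulus of continuity of the gradient. It is the weakest possible when the scalars are nonzero and the sufficient decrease parameter is below $1/2$.

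*Key words:* unconstrained optimization, conjugate gradient, Wolfe line search, global convergence, worst-case rate.

## 1. Introduction

For the problem of minimizing a differentiable function $f$ on $\mathbb R^n$, a conjugate gradient method generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.1}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1}\quad(k\ge2). \tag{1.2}$$

Here $g_k=\nabla f(x_k)$, and $\alpha_k>0$ comes from a line search. The Fletcher–Reeves (FR) and Polak–Ribière–Polyak (PRP) choices of the scalar are

$$\beta_k^{FR}=\|g_k\|^2/\|g_{k-1}\|^2,\qquad \beta_k^{PRP}=g_k^T(g_k-g_{k-1})/\|g_{k-1}\|^2 .$$

Several authors have looked for conditions on $\beta_k$, independent of any formula, that imply

$$\liminf_{k\to\infty}\|g_k\|=0; \tag{1.3}$$

see Hu & Storey [7], Gilbert & Nocedal [5] and Dai *et al* [2]. Dai & Yuan [3, Theorem 3.3] assumed a Lipschitz gradient, a bounded level set, descent directions and strong Wolfe line searches. They proved (1.3) whenever

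$$\prod_{j=l}^{k_i}|\beta_j|\le c\quad\text{for all }2\le l\le k_i \tag{1.4}$$

holds for a constant $c$ and an infinite subsequence $\{k_i\}$. The strongest result of this kind known to us is due to Dai [1]. For Lipschitz gradients and standard Wolfe line searches, he showed that

$$\sum_{k\ge2}\prod_{j=2}^k\beta_j^{-2}=\infty \tag{1.5}$$

is sufficient, and in a certain sense necessary. (We quote [1] from memory; no proof below depends on it.) These theorems give no rate, concern only a subsequence, and need the Lipschitz condition. Rates are available for particular methods. For instance, Das Gupta *et al* [4] treat FR and PRP with exact line searches on strongly convex functions.

This note addresses all three points for the general method. For $r>0$ define

$$A_1(r)=1,\qquad A_k(r)=1+|\beta_k|^rA_{k-1}(r),\qquad A_k=A_k(2). \tag{1.6}$$

Suppose that $\Delta=f(x_1)-\inf f$ is finite and that the gradient is $\nu$-Hölder with constant $L$, where $0<\nu\le1$. Our main result is that descent directions and Wolfe line searches give

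$$\min_{k\le N}\|g_k\|^{1+1/\nu}\le\frac{C_0L^{1/\nu}\Delta}{\mu_1+\dots+\mu_N},\qquad \mu_k=\left(\frac{\sqrt{A_k}}{A_k(1+\nu)}\right)^{1+1/\nu}, \tag{1.7}$$

where $C_0$ depends only on $\nu$ and the line search parameters. Up to the constant, this is the exact worst case for every $N$ and every sequence $\{|\beta_k|\}$. For $\nu=1$ we have $\mu_k=1/A_k$, and the sufficiency of (1.4) and (1.5) follows by letting $N\to\infty$.

For descent directions and $f$ bounded below, we obtain the following criteria.

| Gradient | Line search | Conclusion | Condition |
|---|---|---|---|
| $\nu$-Hölder | Wolfe | (1.3) | $\sum\mu_k=\infty$ |
| uniformly continuous | Wolfe | (1.3) | $\liminf A_k(1)<\infty$ |
| Lipschitz, or uniformly continuous | Wolfe | $g_k\to0$ | $\sup A_k<\infty$ |
| concave modulus $\omega$ | strong Wolfe | (1.3) | $\sum A_k^{-1/2}\omega^{-1}(\varepsilon A_k^{-1/2})=\infty$ for all $\varepsilon>0$ |
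| uniformly continuous | strong Wolfe | (1.3) | $\liminf A_k<\infty$ |

Each condition is also necessary, in the following sense. If $\{|\beta_k|\}$ violates it, then the conclusion fails for some function of two variables, some signs of the $\beta_k$ and some admissible stepsizes. In the first three rows these examples have unbounded level sets. In the last two they are convex with bounded level sets, and we assume that $\beta_k\neq0$ and that the sufficient decrease parameter is below $1/2$.

Section 2 collects the assumptions and tools. Section 3 proves (1.7) and the sufficiency of the conditions, and Section 4 gives two applications. Sharpness is established in Section 5, and the last section compares the criteria.

## 2. Preliminaries

A *modulus* is a concave increasing bijection $\omega$ of $[0,\infty)$ with $\omega(1)=1$. The function $\Phi(t)=t\,\omega^{-1}(t)$ is then increasing and convex.

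**Assumption 2.1.** *The function $f$ is continuously differentiable on $\mathbb R^n$, and $\Delta=f(x_1)-\inf f<\infty$. For a modulus $\omega$ and a constant $L>0$, its gradient $g$ satisfies*

$$\|g(x)-g(y)\|\le L\,\omega(\|x-y\|)\quad\text{for all }x,y\in\mathcal L=\{x:f(x)\le f(x_1)\}. \tag{2.1}$$

A suitable $\omega$ exists whenever $\mathcal L$ is bounded, and also whenever $g$ is uniformly continuous on $\mathbb R^n$. The assumption implies

$$\|g(x)\|\le\bar\gamma:=L+\Delta\quad\text{on }\mathcal L. \tag{2.2}$$

Indeed, let $\|g(x)\|>L$ and consider the unit segment from $x$ in the direction $-g(x)$. At each of its points in $\mathcal L$, the slope of $f$ is at most $L-\|g(x)\|<0$. So the segment cannot leave $\mathcal L$, and $\|g(x)\|-L\le\Delta$.

Fix $0<\delta<\sigma<1$. A *Wolfe run* is a finite or infinite sequence (1.1)–(1.2) in which every step satisfies $g_k^Td_k<0$ and

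$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k, \tag{2.3}$$

$$g_{k+1}^Td_k\ge\sigma g_k^Td_k. \tag{2.4}$$

It is a *strong Wolfe run* if also $|g_{k+1}^Td_k|\le-\sigma g_k^Td_k$. Statements about limits refer to infinite runs. We write

$$s_k=x_{k+1}-x_k,\qquad e_k=d_k/\|d_k\|,\qquad r_k=-g_k^Td_k,\qquad c_k=r_k/\|d_k\|.$$

The first lemma is the argument of Wolfe [10] and Zoutendijk [11], written for a general modulus.

**Lemma 2.2.** *Under Assumption 2.1, every Wolfe run satisfies*

$$\sum_k\Phi\Big(\frac{(1-\sigma)c_k}{L}\Big)\le\frac{(1-\sigma)\Delta}{\delta L}. \tag{2.5}$$

*In particular, $c_k\to0$.*

*Proof.* By (2.4) and (2.1), $(1-\sigma)c_k\le(g_{k+1}-g_k)^Te_k\le L\omega(\|s_k\|)$. By (2.3), $\delta\sum c_k\|s_k\|\le\Delta$. Together these give (2.5). □

We also use the weighted Hardy inequality [6, Theorem 332].

**Lemma 2.3.** *If $p>1$, $\lambda_k>0$ and $y_k\ge0$, then*

$$\sum_{k=1}^N\lambda_k\Big(\frac{\lambda_1y_1+\dots+\lambda_ky_k}{\lambda_1+\dots+\lambda_k}\Big)^p\le\Big(\frac p{p-1}\Big)^p\sum_{k=1}^N\lambda_ky_k^p .$$

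Put $b_1=0$ and $b_k=|\beta_k|$ for $k\ge2$, and let

$$\pi_{jk}=\prod_{i=j+1}^kb_i\quad(\pi_{kk}=1),\qquad \tau_k=A_k^{-1/2}.$$

Then $A_k(r)=\sum_{j\le k}\pi_{jk}^r$. We divide the indices into *segments*, starting a new one whenever $b_k=0$. If $k$ lies in the segment with first index $m$, we set $a_k=1/\pi_{mk}$. Then

$$\pi_{jk}=0\ \ (j<m),\qquad \pi_{jk}=a_j/a_k\ \ (m\le j\le k),\qquad a_k^rA_k(r)=\sum_{j=m}^ka_j^r. \tag{2.6}$$

When $\omega(t)=t^\nu$ we write $p=1+1/\nu$, $q=1+\nu$ and $B_k=A_k(q)$. Thus $\Phi(t)=t^p$, $\nu p=q$, $p+q=pq$ and $\mu_k=(\sqrt{A_k}/B_k)^p$.

## 3. Analysis of the general conjugate gradient method

We begin by bounding the gradients in terms of the slopes $c_k$. As in [3], we square (1.2), but we keep the term $\|g_k\|^2$:

$$\|d_k\|^2+\|g_k\|^2=b_k^2\|d_{k-1}\|^2+2r_k. \tag{3.1}$$

**Lemma 3.1.** *Let the directions (1.2) be descent directions, and put*

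$$S_k=\sum_{j\le k}\pi_{jk}^2\|g_j\|^2,\qquad T_k=\sum_{j\le k}\pi_{jk}c_j .$$

*Then $\|d_k\|^2+S_k\le2T_k^2$ for all $k$.*

*Proof.* The inner product of (1.2) with $e_k$ gives $\|d_k\|\le c_k+b_k\|d_{k-1}\|$. Since $T_k=c_k+b_kT_{k-1}$, it follows that $\|d_k\|\le T_k$. The assertion is an equality for $k=1$. If it holds for $k-1$, then by (3.1),

$$\|d_k\|^2+S_k=b_k^2(\|d_{k-1}\|^2+S_{k-1})+2c_k\|d_k\|\le2(b_kT_{k-1})^2+2c_kT_k\le2T_k^2 .\qquad\square$$

Hardy's inequality now gives the main theorem.

**Theorem 3.2.** *Let Assumption 2.1 hold with $\omega(t)=t^\nu$, $0<\nu\le1$. Then every Wolfe run satisfies*

$$\sum_k\Big(\frac{\sqrt{S_k}}{B_k}\Big)^p\le C_0L^{1/\nu}\Delta,\qquad C_0=\frac{(\sqrt2\,q)^p}{\delta(1-\sigma)^{1/\nu}}. \tag{3.2}$$

*Consequently (1.7) holds, and $\sum\mu_k=\infty$ implies (1.3). For a Lipschitz gradient,*

$$\min_{k\le N}\|g_k\|^2\le\frac{8L\Delta}{\delta(1-\sigma)\sum_{k\le N}1/A_k}. \tag{3.3}$$

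*Proof.* On each segment apply Lemma 2.3 with $\lambda_j=a_j^q$ and $y_j=a_j^{-\nu}c_j$. Then $\lambda_jy_j^p=c_j^p$. By (2.6), the partial sums of $\lambda_jy_j$ and $\lambda_j$ are $a_kT_k$ and $a_k^qB_k$, so the $k$th term on the left is $(T_k/B_k)^p$. Adding over the segments and using (2.5), we get

$$\sum_k(T_k/B_k)^p\le q^p\sum_kc_k^p\le\frac{q^pL^{1/\nu}\Delta}{\delta(1-\sigma)^{1/\nu}}.$$

Lemma 3.1 now yields (3.2). The other statements follow from $S_k\ge A_k\min_{j\le k}\|g_j\|^2$. □

To compare with [1, 3], take $\nu=1$. If infinitely many $\beta_k$ vanish, then $A_k=1$ infinitely often, and $\sum1/A_k=\infty$. Otherwise $1/A_k=a_k^2/\sum_{j=m}^ka_j^2$ on the last segment. By the Abel–Dini theorem, $\sum1/A_k$ then diverges exactly when $\sum a_k^2$ does, which for $m=1$ is (1.5). Condition (1.4) is a special case, since it gives $a_{k_i}\ge1/c$ for $k_i>m$.

The next theorem needs no Hölder condition, and it also treats the whole sequence.

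**Theorem 3.3.** *Let Assumption 2.1 hold with any modulus, and consider a Wolfe run. Then $g_k\to0$ along every infinite subsequence on which $A_k(1)$ is bounded. If $\sup_kA_k<\infty$, then $\lim_{k\to\infty}g_k=0$.*

*Proof.* By (1.6), for $m\le k$,

$$\pi_{mk}^r\le\pi_{mk}^rA_m(r)=A_k(r)\prod_{j=m+1}^k\Big(1-\frac1{A_j(r)}\Big). \tag{3.4}$$

Let $A_{k_i}(1)\le R$ for all $i$. Then (3.4) with $r=1$ shows that $\pi_{mk_i}\to0$ for each fixed $m$. Moreover,

$$T_{k_i}\le\pi_{mk_i}T_m+R\sup_{j>m}c_j\qquad(k_i\ge m).$$

As $c_j\to0$, we get $T_{k_i}\to0$. Lemma 3.1 gives $\|g_{k_i}\|\le\sqrt2\,T_{k_i}\to0$.

If $A_k\le R$ for all $k$, then (3.4) gives $\pi_{mk}^2\le R(1-1/R)^{k-m}$. Hence $A_k(1)$ is bounded, and the first part applies to the whole sequence. □

For the strong Wolfe line search there is a criterion for each modulus.

**Theorem 3.4.** *Let Assumption 2.1 hold, and consider a strong Wolfe run. If*

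$$\sum_k\Phi(\varepsilon\tau_k)=\infty\quad\text{for every }\varepsilon>0, \tag{3.5}$$

*then (1.3) holds. In particular, $\liminf A_k<\infty$ implies (1.3) for every modulus.*

*Proof.* Since $r_k=\|g_k\|^2-\beta_kg_k^Td_{k-1}$, we have

$$\big|r_k-\|g_k\|^2\big|\le\sigma b_kr_{k-1}. \tag{3.6}$$

By (2.2) and convexity of the square, $r_k^2\le\bar\gamma^4/(1-\sigma)+\sigma b_k^2r_{k-1}^2$. Thus $R_k=\sum_{j\le k}\pi_{jk}^2r_j^2$ satisfies $R_k\le\bar\gamma^4A_k/(1-\sigma)+\sigma R_k$. From (3.1) and the Cauchy–Schwarz inequality,

$$\|d_k\|^2\le2\sum_{j\le k}\pi_{jk}^2r_j\le2\sqrt{A_kR_k}\le\kappa^2A_k,\qquad\kappa^2=\frac{2\bar\gamma^2}{1-\sigma}.$$

Using (3.6) again, together with $b_k^2A_{k-1}\le A_k$, we obtain

$$\|g_k\|^2\le c_k\|d_k\|+c_{k-1}b_k\|d_{k-1}\|\le\kappa\sqrt{A_k}\,(c_k+c_{k-1}). \tag{3.7}$$

If (1.3) fails, then $\|g_k\|\ge\gamma>0$ for all $k$, and so $\max\{c_k,c_{k-1}\}\ge\gamma^2\tau_k/(2\kappa)$. By (2.5), the series (3.5) converges for $\varepsilon=(1-\sigma)\gamma^2/(2\kappa L)$, a contradiction. □

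## 4. Convergence of truncated and PRP methods

The results apply directly to any formula for $\beta_k$ whose size is truncated.

**Corollary 4.1.** *Let Assumption 2.1 hold with $\omega(t)=t$, and consider a Wolfe run. If $|\beta_k|\le1$ for all $k$, then $\min_{k\le N}\|g_k\|^2\le C_0L\Delta/\log(N+1)$. If $|\beta_k|\le1-k^{-\theta}$ for all $k$, where $0<\theta<1$, then $\min_{k\le N}\|g_k\|^2\le C_0L\Delta N^{\theta-1}$.*

*Proof.* By induction, $A_k\le k$ in the first case and $A_k\le k^\theta$ in the second. Apply (3.3). □

We next remove the Lipschitz condition from [3, Theorem 4.4]. The idea of counting long steps is due to Gilbert & Nocedal [5].

**Theorem 4.2.** *Let $f$ be continuously differentiable and let $\mathcal L$ be bounded. Then every strong Wolfe run with $\beta_k=\max\{\beta_k^{PRP},0\}$ satisfies (1.3).*

*Proof.* Assumption 2.1 holds for some $\omega$. Suppose that $\|g_k\|\ge\gamma>0$ for all $k$, and let $D$ be the diameter of $\mathcal L$. We have $\beta_k\le\bar\gamma L\omega(\|s_{k-1}\|)/\gamma^2$. So there are $b\ge1$ and $\lambda>0$ such that $\beta_k\le b$ always, and $\beta_k\le1/2$ when $\|s_{k-1}\|\le\lambda$. Fix $m$ with $(2b)^{2D/\lambda}2^{-m}\le1/2$.

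By (3.7), $\gamma^2\le(c_k+c_{k-1})(\|d_k\|+\bar\gamma)$, so $\|d_k\|\to\infty$. For large $k$, the vector $d_k+g_k$ is therefore a positive multiple of $d_{k-1}$, and $\|e_k-e_{k-1}\|\le2\bar\gamma/\|d_k\|\to0$. Hence, for large $k$, we have $e_k^Te_j\ge1/2$ when $k\le j<k+m$, and

$$\sum_{j=k}^{k+m-1}\|s_j\|\le2e_k^T(x_{k+m}-x_k)\le2D.$$

At most $2D/\lambda$ of these steps are longer than $\lambda$, so $\pi_{k,k+m}\le1/2$. It follows that $A_{k+m}\le A_k/4+mb^{2m}$ for all large $k$. Thus $A_k$ is bounded, and Theorem 3.4 gives a contradiction. □

## 5. Sharpness of the conditions

In this section the numbers $b_k\ge0$, $k\ge2$, are prescribed, and we construct runs in $\mathbb R^2$ with $|\beta_k|=b_k$. As in Powell [9], the gradients are chosen first and the function afterwards. The letter $C$ denotes absolute constants, and $e_0$ is a fixed unit vector.

**Lemma 5.1.** *Let $\omega$ be a modulus and $N\le\infty$. Let $g_k,d_k\in\mathbb R^2$, $k\le N$, satisfy $\|g_k\|\le34$ and $g_k^Td_k<0\le g_{k+1}^Td_k$, where $g_{N+1}=0$ if $N$ is finite. Suppose that each index $k\le N$ is assigned a length $\ell_k$ and one of the following types.*

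- *Long: $c_k\le200^{-k}$ and $\ell_k=100^k$.*
- *Medium: $e_k=-e_{k-1}$, and along each maximal string of consecutive medium indices the lengths are $5,15,5,15,\dots$.*
- *Short: $k-1$ and $k+1$ are long, $0<\ell_k\le1/4$, and $\|g_{k+1}-g_k\|\le12\,\omega(\ell_k)$.*

*Suppose that $Q=\sum c_k\ell_k<\infty$, and put $x_1=0$, $x_{k+1}=x_k+\ell_ke_k$. Then there is an $f$ satisfying Assumption 2.1 with $L\le C$ and $\Delta\le Q+C$, such that $\nabla f(x_k)=g_k$ and (2.3)–(2.4) hold. If $N$ is finite, the level sets of $f$ are bounded.*

*Proof.* We first show that, unless $j$ is short and $k=j+1$,

$$\|x_k-x_j\|\ge\max\{5,k-j\}\qquad(j<k). \tag{5.1}$$

Along a maximal medium string beginning at $m+1$, we have $x_{m+1+i}=x_{m+1}+5w_ie_m$, where $w_i=i$ for even $i$ and $w_i=i-2$ for odd $i$. These integers are distinct and $|w_i-w_{i'}|\ge|i-i'|-2$. This proves (5.1) when none of $j,\dots,k-1$ is long.

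Otherwise let $m$ be the last long index among them. The indices $m+1,\dots,k-1$, if any, are all medium or consist of one short index. Hence $e_m^T(x_k-x_{m+1})\ge5(k-m-3)$. Since $\sum_{i<m}\ell_i\le100^m/99$, we get

$$e_m^T(x_k-x_j)\ge100^m/2+5(k-m-3)\ge5k,$$

and (5.1) follows.

Put $f_k=\sum_{i\ge k}c_i\ell_i$, and let $I$ be the set of indices $k\le N+1$ that do not immediately follow a short index. We have $c_i\ell_i\le510$. With $K=2550$, (5.1) therefore gives $|f_k-f_j|\le K(\|x_k-x_j\|-4)$ for distinct $j,k\in I$. Following McShane [8], define

$$F(x)=\inf_{k\in I}\big\{f_k+K(\|x-x_k\|-2)_+\big\}.$$

This function is nonnegative and $K$-Lipschitz, and it equals $f_k$ within distance $2$ of $x_k$ for $k\in I$. Let $\tilde F$ be its convolution with a fixed smooth probability density supported in the unit ball. Fix a smooth $\chi:\mathbb R^2\to[0,1]$ that equals $1$ for $\|x\|\le1/2$ and vanishes for $\|x\|\ge3/4$. Set

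$$f(x)=\tilde F(x)+\sum_{k\in I}\chi(x-x_k)\,g_k^T(x-x_k)+\sum_{k\text{ short}}\chi\Big(\frac{x-x_{k+1}}{\ell_k}\Big)(g_{k+1}-g_k)^T(x-x_{k+1}).$$

Within each sum the supports are disjoint. Substitution gives $f(x_k)=f_k$ and $\nabla f(x_k)=g_k$ for all $k$. Hence $f(x_{k+1})-f(x_k)=g_k^Ts_k$, which implies (2.3), while (2.4) follows from $g_{k+1}^Td_k\ge0$. Also $f\ge-37$, and $f$ is coercive if $N$ is finite.

Finally, consider two points at distance $t$. The gradients of $\tilde F$ and of the first sum change between them by at most $C\min\{1,t\}$. The gradient of a term of the second sum changes by at most $C\omega(\ell_k)\min\{1,t/\ell_k\}$, and at most two such terms are involved. By concavity, both bounds are at most $C\omega(t)$. □

The vectors will be generated by three moves. Put $D_1=0$ and $D_k=b_k\|d_{k-1}\|$, and let $n_k$ be either unit vector orthogonal to $e_{k-1}$.

*Move I, with $v>0$.* Take $g_k=ve_{k-1}$ and $\beta_k=-b_k$. Then $e_k=-e_{k-1}$, $\|d_k\|=D_k+v$ and $c_k=v$.

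*Move II, with $v>0$ and $D_k>0$.* Take $g_k=ve_{k-1}+n_k$ and $\beta_k=-b_k$. Then $d_k=-(D_k+v)e_{k-1}-n_k$, so $\|d_k\|\ge D_k+v$ and $0<c_k\le v+1/D_k$. The lines spanned by $e_{k-1}$ and $e_k$ meet at an angle of at most $1/D_k$. After this move we choose $n_{k+1}$ with $\|n_{k+1}-n_k\|\le1/D_k$.

*Move III, with $D_k\ge2$.* Take $g_k=\eta e_{k-1}+n_k$ and $\beta_k=b_k$. Then $d_k=(D_k-\eta)e_{k-1}-n_k$ and $r_k=1-\eta(D_k-\eta)$. The last expression is $1$ at $\eta=0$ and nonpositive at $\eta=2/D_k$. Choose $\eta\in[0,2/D_k]$ with $r_k=200^{-k}$. Then $0<c_k\le200^{-k}$, $1\le\|g_k\|\le\sqrt2$ and $\|d_k\|\ge D_k-2/D_k$.

In all three moves $g_k^Te_{k-1}\ge0$. The next lemma is a converse of Lemma 3.1.

**Lemma 5.2.** *Let $\omega$ be a modulus and $N\le\infty$. Let $v_k\in[0,34]$ satisfy $\sum_{k\le N}\Phi(v_k)<\infty$ and*

$$\sum_{j\le k}\pi_{jk}v_j\ge34\sqrt{A_k}\qquad(k\le N). \tag{5.2}$$

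*Then there is an $f$ satisfying Assumption 2.1 with $L\le C$ and $\Delta\le C\sum\Phi(v_k)$, and a Wolfe run with $|\beta_k|=b_k$ and $\|g_k\|\ge1$ for all $k\le N$. If $N$ is finite, the level sets of $f$ are bounded.*

*Proof.* Call $k$ *large* if $v_k\ge1$. The index $1$ is large by (5.2). Go through the other indices $j<N$ in increasing order, and *select* $j$ if $j-1$ was not selected and

$$v_j\ge\max\{\tau_j,\tau_{j+1}\},\qquad v_{j+1}\le2b_{j+1}v_j .$$

Let $J$ be the set of large or selected indices. We claim that

$$M_J:=\sum_{j\in J,\ j<k}\pi_{jk}v_j\ge4\sqrt{A_k}\quad\text{if }k\text{ is not large}. \tag{5.3}$$

First, the inequality $\tau_k+2\sqrt{A_k-1}\le2\sqrt{A_k}$ and induction give

$$\sum_{j\le k}\pi_{jk}\tau_j\le2\sqrt{A_k}. \tag{5.4}$$

Next, $\tau_{j+1}\le\tau_j$ if $b_{j+1}\ge1$, while $\pi_{jk}\le\pi_{j+1,k}$ otherwise. So for $j<k$,

$$\pi_{jk}\max\{\tau_j,\tau_{j+1}\}\le\pi_{jk}\tau_j+\pi_{j+1,k}\tau_{j+1}.$$

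Write $m_j=\pi_{jk}v_j$ and $M=\sum_{j\le k}m_j$. If $j<k$ and $j\notin J$, one of the three requirements for selection fails. Accordingly, one of the following holds:

- $j-1$ is selected, and $m_j\le2m_{j-1}$;
- $m_j\le\pi_{jk}\max\{\tau_j,\tau_{j+1}\}$;
- $m_j\le m_{j+1}/2$.

Summing over $j$, we get $M\le m_k+3M_J+4\sqrt{A_k}+M/2$. Since $m_k<1\le\sqrt{A_k}$ and $M\ge34\sqrt{A_k}$, this proves (5.3).

Now assign the moves as follows.

- If $k$ is large, or is selected and adjacent to a large index, use Move I with $v=\max\{v_k,1\}$, and declare $k$ medium.
- For every other selected $k$, use Move II with $v=v_k$, and declare $k$ short with $\ell_k=\omega^{-1}(v_k)/4$.
- For $k\notin J$, use Move III, and declare $k$ long.

These moves are admissible because $D_k\ge2\sqrt{A_k}$ whenever $k$ is not large. Indeed, suppose this holds before $k$. Then for $j<k$ we have $\|d_j\|\ge D_j+v_j$ if $j\in J$, and $\|d_j\|\ge D_j-\tau_j$ otherwise. So $D_k\ge M_J-\sum_{j<k}\pi_{jk}\tau_j\ge2\sqrt{A_k}$, by (5.3) and (5.4).

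Clearly $1\le\|g_k\|\le34$. If $k$ is short, its neighbours are neither large nor selected, so they are long. Moreover $\ell_k\le1/4$, $c_k\le2v_k$, and

$$\|g_{k+1}-g_k\|\le v_k+2/D_{k+1}+1/D_k\le3v_k\le12\,\omega(\ell_k).$$

It remains to bound $Q$. A short index contributes at most $\Phi(v_k)$, and the long indices together contribute at most $1$. A medium index contributes at most $510$, and there are at most three of them for each large index $k$, for which $\Phi(v_k)\ge1$. Since the index $1$ is large, $Q+1\le C\sum\Phi(v_k)$. Lemma 5.1 completes the proof. □

We can now show that Theorems 3.2 and 3.3 are best possible.

**Theorem 5.3.** *Let $0<\delta<\sigma<1$ and $0<\nu\le1$, and let $b_k\ge0$ be arbitrary. In each case below there are a function on $\mathbb R^2$ satisfying Assumption 2.1 and a Wolfe run with $|\beta_k|=b_k$ that have the stated properties.*

*(i) For any finite $N$: $\omega(t)=t^\nu$, the level sets are bounded, and*

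$$\min_{k\le N}\|g_k\|^p\ge\frac{\kappa_\nu L^{1/\nu}\Delta}{\mu_1+\dots+\mu_N},$$

*where $\kappa_\nu>0$ depends only on $\nu$.*

*(ii) If $\sum\mu_k<\infty$: $\omega(t)=t^\nu$, and $\|g_k\|\ge1$ for all $k$.*

*(iii) If $A_k(1)\to\infty$: $\omega$ is a suitable modulus, and $\|g_k\|\ge1$ for all $k$.*

*(iv) If $\sup A_k=\infty$: $\omega(t)=t$, and $\|g_k\|\ge1$ infinitely often.*

*Proof.* (i) Define

$$u_j=\max_{j\le k\le N}\pi_{jk}^\nu\sqrt{A_k}/B_k .$$

Since $\pi_{jk}\le\sqrt{A_k}\le B_k^{1/q}$, we have $u_j\le1$. Also $\sum_{j\le k}\pi_{jk}u_j\ge\sum_{j\le k}\pi_{jk}^q\sqrt{A_k}/B_k=\sqrt{A_k}$. By Lemma 5.2 with $v_j=34u_j$, it suffices to prove

$$\sum_{j\le N}u_j^p\le p\,2^{p-1}\sum_{k\le N}\mu_k. \tag{5.5}$$

Both sides split over the segments, so we may assume that there is only one. Put

$$V_k=\sum_{j\le k}a_j^q,\qquad W_k=\Big(\sum_{j\le k}a_j^2\Big)^{p/2},\qquad E_k=W_kV_k^{1-p}=A_k^{p/2}B_k^{1-p}.$$

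Then $E_k\le1=E_1$ and

$$\mu_k=E_k/B_k=a_k^qW_kV_k^{-p}. \tag{5.6}$$

Since $V_k$ and $W_k$ increase,

$$u_j^p=a_j^q\max_{j\le k\le N}W_kV_k^{-p}\le\mu_j+a_j^q\sum_{i=j+1}^N(W_i-W_{i-1})V_i^{-p}.$$

Hence $\sum u_j^p\le\sum\mu_j+\sum_{i=2}^N(W_i-W_{i-1})V_i^{1-p}$. As $V_{i-1}/V_i=1-1/B_i$ and $p\ge2$, Bernoulli's inequality gives

$$0\le(W_i-W_{i-1})V_i^{1-p}=E_i-E_{i-1}(1-1/B_i)^{p-1}\le E_i-E_{i-1}+(p-1)E_{i-1}/B_i .$$

We also have $E_{i-1}\le2^{p-1}E_i$. For $B_i\ge2$ this follows from the first inequality just displayed, and for $B_i<2$ from $E_i\ge2^{1-p}$. Summing over $i$ and using $E_N\le E_1$, we obtain (5.5).

(ii) Define $u_j$ by the supremum over all $k\ge j$. By monotone convergence, (5.5) holds with $N=\infty$. Apply Lemma 5.2.

(iii) We first note that

$$\text{if }0\le t_k\to0,\text{ then }\sum\Phi(t_k)<\infty\text{ for some modulus.} \tag{5.7}$$

Indeed, $\psi(s)=\min(\{1\}\cup\{2^{-k}:t_k\ge s\})$ is positive and nondecreasing for $s>0$, and $\int_0^{t_k}\psi\le2^{-k}t_k$. Take $\omega^{-1}(t)=\int_0^t\psi\big/\int_0^1\psi$.

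If $\sum1/A_k<\infty$, use (ii) with $\nu=1$. Suppose then that $\sum 1/A_k=\infty$. Since $A_k(1)\to\infty$, there is a last segment, say with first index $m$. On it $a_k^2\ge1/A_k$, so $U_k=\sum_{j=m}^ka_j\to\infty$. Also $a_k/U_k=1/A_k(1)\to0$. Therefore

$$A_k/A_k(1)^2\le\max_{m\le j\le k}a_j/U_k\to0 .$$

The numbers $v_j=34\sup_{k\ge j}\sqrt{A_k}/A_k(1)$ lie in $[0,34]$, tend to zero and satisfy (5.2). Apply (5.7) and Lemma 5.2.

(iv) Start with Move I and $v=1/200$, declaring the index $1$ long. At stage $i=1,2,\dots$, suppose that the vectors have been defined up to a long index $m$. The numbers

$$A_k=\pi_{mk}^2A_m+\sum_{m<j<k}\pi_{jk}^2+1$$

are unbounded. So there is a $k>m$ with either $\pi_{mk}\|d_m\|\ge2$ or $\sum_{m<j<k}\pi_{jk}^2\ge2\cdot4^{i+1}$.

In the first case let $J$ be empty. Otherwise let $J$ consist of the indices $j\in(m,k)$ of one parity with $\pi_{jk}>0$, the parity being chosen so that $\Sigma=\sum_{j\in J}\pi_{jk}^2\ge4^{i+1}$. For $j\in J$ put $v_j=2\pi_{jk}/\Sigma$, so that $\sum_{j\in J}v_j^2\le4^{-i}$. For the other $j\in(m,k)$ choose $v_j\in(0,200^{-j}]$ smaller than all the values on $J$, and declare $j$ long.

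Use Move I with $v=v_j$ for $m<j<k$. Then

$$D_k=\pi_{mk}\|d_m\|+\sum_{m<j<k}\pi_{jk}v_j\ge2.$$

End the stage with Move III at $k$, declared long. This gives $\|g_k\|\ge1$.

Declare $j\in J$ medium if $j=k-1$. Otherwise declare it short with $\ell_j=v_j/4$; its neighbours are long, and $\|g_{j+1}-g_j\|\le2v_j=8\ell_j$. The indices in $J$ contribute at most $4^{-i}+15\cdot2^{-i}$ to $Q$. Hence $Q<\infty$, and Lemma 5.1 applies with $\omega(t)=t$. □

These examples use the absence of an upper bound on $g_{k+1}^Td_k$. The converse of Theorem 3.4 needs another construction, in which the iterates zigzag across a convex valley.

**Theorem 5.4.** *Let $0<\delta<1/2$ and $\delta<\sigma<1$, and let $b_k>0$ for $k\ge2$. Suppose that (3.5) fails for a modulus $\omega$. Then there is a convex $f$ on $\mathbb R^2$ with bounded level sets, satisfying Assumption 2.1 with this modulus, and a strong Wolfe run with $|\beta_k|=b_k$ and $\|g_k\|\ge1$ for all $k$. If $A_k\to\infty$, then (3.5) fails for some modulus.*

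*Proof.* The last statement follows from (5.7). For the rest, let $\sum\Phi(\varepsilon\tau_k)<\infty$, so that $A_k\to\infty$. Choose $\zeta\in(0,1/12]$ so small that

$$\rho=2\delta(1+2\zeta)<1\quad\text{and}\quad4R\zeta\le1,\quad\text{where }R=2/(1-\rho).$$

Then choose $H\ge1$ so large that $t_k=(A_k/10+H^2\pi_{1k}^2)^{-1/2}\le\zeta$ for all $k\ge2$. Note that $t_k\le4\tau_k$.

*The vectors.* We take $g_k=(\eta_k,1)$ and write $\xi_k$ for the first coordinate of $d_k$. Let $\eta_1=H$ and $\eta_2=-1/H$, so that $g_2^Td_1=0$. For $k\ge2$, take $\beta_k=-b_k$ if $\eta_k\xi_{k-1}>0$ and this choice makes $r_k>0$. Otherwise take $\beta_k=b_k$. Then set

$$\eta_{k+1}=\eta_k+(1-\delta)r_k/\xi_k,\quad\text{so that}\quad g_{k+1}^Td_k=-\delta r_k. \tag{5.8}$$

Thus $r_2=\|g_2\|^2$, and $r_k=\|g_k\|^2+\delta\beta_kr_{k-1}>0$ for $k\ge3$.

We show by induction that this is well defined and that $|\eta_k|\le1$ for $k\ge2$. Assume that $|\eta_j|\le1$, and hence $1\le\|g_j\|^2\le2$, for $2\le j\le k$. For $3\le j\le k$,

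$$2r_j-\|g_j\|^2=\frac{r_j^2-\delta^2b_j^2r_{j-1}^2}{\|g_j\|^2}\ge\frac{r_j^2}2-\frac{b_j^2r_{j-1}^2}4 ,$$

$$1\le\Big(r_j+\frac{b_jr_{j-1}}2\Big)^2\le\frac54\big(r_j^2+b_j^2r_{j-1}^2\big).$$

By (3.1), the quantity $Z_j=\|d_j\|^2-3r_j^2/8$ therefore satisfies $Z_j\ge b_j^2Z_{j-1}+1/10$. Also $Z_2\ge b_2^2(1+H^2)+1/2\ge t_2^{-2}$. Since $t_j^{-2}=b_j^2t_{j-1}^{-2}+1/10$, we get $\|d_j\|\ge1/t_j$ for $2\le j\le k$.

By (1.2) it follows that $b_j\|d_{j-1}\|\le(1+2\zeta)\|d_j\|$. Hence $c_2\le2t_2$, and $c_j\le2t_j+c_{j-1}/2$ for $j\ge3$. Therefore

$$c_j\le2\sum_{l=2}^j2^{l-j}t_l\le4\zeta\le1/3. \tag{5.9}$$

Write $e_j=(e',e'')$. Then $|e''|\le|e'|+c_j\le|e'|+1/3$, which forces $|e'|\ge1/2$. So $|\xi_j|\ge\|d_j\|/2\ge6$, and $\xi_j$ has the sign of $\beta_j\xi_{j-1}$. In particular (5.8) is well defined, $\eta_{j+1}-\eta_j$ has the sign of $\xi_j$, and

$$c_j/2\le|\eta_{j+1}-\eta_j|\le2c_j. \tag{5.10}$$

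Call a step $j\ge2$ *crossing* if $\eta_j\eta_{j+1}\le0$, *outward* if $\eta_j\xi_j>0$, and *inward* otherwise. An inward step reduces $|\eta|$. An outward step occurs only if $\eta_j\xi_{j-1}>0$ and the negative sign fails to give descent. In that case $j\ge3$, step $j-1$ is crossing or outward, and $\|g_j\|^2\le\delta b_jr_{j-1}$. The last inequality gives $c_j\le\rho c_{j-1}$.

Thus, after an initial string of inward steps, the steps fall into groups. Each group consists of a crossing step $i$, then outward steps, then inward steps; any of these strings may be empty or unending. By (5.10), at both ends of every step in the group,

$$|\eta|\le2c_i(1+\rho+\rho^2+\cdots)=Rc_i\le1. \tag{5.11}$$

This completes the induction. The total variation of $\eta$ over the group is at most $2Rc_i$, so the sum of the $c_j$ over the group is at most $4Rc_i$. Over the initial string this sum is at most $2$.

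*The function.* Let $M=16R/\varepsilon$. Let $h$ be the even convex function with $h(0)=0$ and $h'(y)=\min\{M\omega(y),H\}$ for $y\ge0$. Put $f_0(y,z)=h(y)+z$. Take $y_1>\omega^{-1}(H/M)$, $z_1=0$, and

$$y_k=\operatorname{sign}(\eta_k)\,\omega^{-1}(|\eta_k|/M)\quad(k\ge2),\qquad\alpha_k=(y_{k+1}-y_k)/\xi_k>0\quad(k\ge1).$$

Then (1.1) generates points $x_k=(y_k,z_k)$ with $\nabla f_0(x_k)=g_k$.

For $k\ge2$, (5.8) gives the strong curvature condition, and by convexity it also gives (2.3). For $k=1$ we have $g_2^Td_1=0$. The derivative along $d_1$ is nonpositive throughout this step, and it equals $g_1^Td_1$ on at least half of the step if $y_1$ is large. So (2.3) holds for $k=1$ too.

By convexity, step $j\ge2$ lowers $f_0$ by at most $c_j\|s_j\|\le2c_j|y_{j+1}-y_j|$. The initial string therefore gives a finite decrease. By (5.11), the group of the crossing step $i$ gives at most

$$2\cdot4Rc_i\cdot2\,\omega^{-1}(Rc_i/M)=16M\,\Phi(Rc_i/M).$$

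By (5.9), the bound $t_l\le4\tau_l$ and the convexity of $\Phi$,

$$\sum_{i\ge2}\Phi(Rc_i/M)\le\sum_{i\ge2}\sum_{l=2}^i2^{l-i-1}\Phi(\varepsilon\tau_l)\le\sum_l\Phi(\varepsilon\tau_l)<\infty .$$

So $f_0(x_k)$ is bounded below. Since the $y_k$ are bounded, there is a $z_*$ with $z_k\ge z_*$ for all $k$.

Finally, put $f(y,z)=f_0(y,z)+(z_*-z)_+^2$. This function is convex and coercive, and it has the same values and gradients as $f_0$ at the iterates. We have $|h'(y)-h'(\tilde y)|\le2M\omega(|y-\tilde y|)$, and $\partial f/\partial z$ is Lipschitz. Hence (2.1) holds on the bounded set $\mathcal L$. □

## 6. Discussion

Three of the conditions can be compared through the vector $(\pi_{1k},\dots,\pi_{kk})$. Condition (1.4) of Dai & Yuan bounds its $\ell^\infty$ norm along a subsequence, and this is enough for Lipschitz gradients. It is not enough for any Hölder exponent $\nu<1$, as Theorem 5.4 shows with $b_k=1$ and $\delta<1/2$. To cover all uniformly continuous gradients, the right norm is $\ell^2$ for the strong Wolfe line search and $\ell^1$ for the standard one.

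The two line searches have the same criterion, $\sum1/A_k=\infty$, when $\nu=1$, but they differ for every $\nu<1$. For example, let $b_k=2^{-m}$ at $k=4^m$ and $b_k=2^m$ at $k=4^m+1$, for $m\ge1$, and let $b_k=1$ for the other $k\ge2$. Then $a_k=\sqrt k$ at $k=4^m$ and $a_k=1$ elsewhere. Thus $A_{4^m}\le3$, and every strong Wolfe run satisfies (1.3) under Assumption 2.1. On the other hand, (5.6) gives $\mu_k\le3^{p/2}a_k^qk^{-p/2}$, which is summable when $\nu<1$. By Theorem 5.3(ii), some standard Wolfe run then violates (1.3).

Our examples choose the signs of the $\beta_k$ and do not tie $\beta_k$ to the gradients by a formula. Better results may therefore hold for nonnegative scalars or for a particular method. We have also not decided whether the examples in Theorem 5.3(ii)–(iv) can always be given bounded level sets.
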